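# Private-Coin Mean Estimation with Arbitrary Decoders: Tight Privacy, Communication, and Accuracy Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the gradient aggregation step of shuffled federated learning. Each of $n$ clients holds a vector in the unit $\ell_p$ ball of $\mathbb R^d$ and sends a $b$-bit, $\epsilon_0$-locally private message, using only private randomness. A server estimates the mean. Girgis, Data, Diggavi, Kairouz, and Suresh showed that about $\log_2 d$ bits are needed if the server averages separately decoded messages, and left general decoders open. We show that the answer depends on $p$.

(i) For $p<2$ the barrier disappears: $\log_2\log_2 d+O(1)$ bits are necessary and sufficient for any small fixed accuracy. For $\epsilon_0\le1$ we determine the minimax squared error up to constants, for all $n$ and $d$ and all but at most four values of $b$. The rate changes form at $p=4/3$.

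(ii) For $p\ge2$ the barrier holds for every decoder, and the first $\log_2 d$ bits buy no accuracy. With $b=\log_2 d+j$ and $2\le j\le d$, the minimax squared error is of order $d^{1-2/p}\min\{1,\,d/(n\min\{\epsilon_0^2,\epsilon_0,j\})\}$ at every privacy level.

Our lower bounds allow different mechanisms at different clients. The matching schemes are symmetric, so they can be used behind a shuffler.

## 1 Introduction

In federated learning, a server trains a model on data that stay with the clients. In each round, $n$ clients compute gradients $x_1,\dots,x_n$ of bounded $\ell_p$ norm, and the server needs

$$\bar x=\frac1n\sum_{i=1}^n x_i .$$

The shuffled framework of Girgis et al. [GDD+20] places three requirements on this step: (i) each message is locally differentially private (LDP), (ii) each message has at most $b$ bits, and (iii) clients use only private randomness. The last requirement is natural because, after shuffling, the server cannot match a message to a client's seed.

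For $p\in\{1,\infty\}$, [GDD+20] gives mechanisms with $\log_2 d+1$ bits. Its Theorem 4 states that fewer than $\log_2 d$ bits force constant error, however many clients participate. That theorem assumes that the server decodes each message separately and averages the results, which confines the estimate to a subspace of dimension $2^b$. Remark 6 there leaves arbitrary decoders open.

We answer this question by characterizing the minimax risk of [GDD+20]. Our contributions are the following.

- **The error floor.** With $M=2^b\le d/2$ symbols and $p<2$, the optimal squared error as $n\to\infty$ is of order $\min\{1,(\ln(ed/M)/M)^{2/p-1}\}$. At fixed accuracy, messages can therefore be exponentially shorter than in [GDD+20]. For $p\ge2$, no such scheme beats the estimate $0$ by more than a constant factor.
- **The trade-off for $p<2$.** For $\epsilon_0\le1$, the minimax risk is of the order of this floor plus a privacy term, which we determine up to constants. This also corrects the lower bound for $p<2$ stated in [GDD+20, Theorem 3].
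- **The trade-off for $p\ge2$.** Against any $M$-symbol mechanism, we construct data that correlate with a hidden vector while each message reveals only $O(\ln(2+M/d))$ nats about it. This gives a tight bound at every privacy level.

### 1.1 Related Work

#### 1.1.1 Communication-Privacy Trade-offs

Acharya and Sun [AS19] use null vectors of the clients' channels to prove lower bounds for arbitrary decoders. Their Theorem 4 implies a squared error of $\Omega(M^{-2})$ for $p=1$, with no growth in $d$. Our Lemma 4 is a dual form of their argument, which we combine with a covering bound. Compressed sensing was used for private estimation of sparse distributions in [X+20]. Doubly logarithmic costs for removing shared randomness go back to Newman [New91].

With shared randomness, Chen, Kairouz, and Özgür [CKÖ20] obtain the rate $d/(n\min\{\epsilon_0^2,\epsilon_0,b\})$ for $p=2$. They use Kashin representations, as did [FGV17]. Our Algorithm 1 is a variant of their mechanism, and the new part of Theorem 3 is the converse. For unbiased codebooks such as those of [GKMM21], the quantity $\ln(M/d)$ is familiar from bounds on polytopes with few vertices [CP88]. Those bounds do not apply to joint decoding.

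#### 1.1.2 High-Dimensional Estimation and Widths

Write $N=n\epsilon_0^2$. Without a communication limit, Duchi, Jordan, and Wainwright [DJW13, Proposition 3] place the risk for i.i.d. data and $p\in[1,2]$ between $\min\{1,N^{-1/2},d/N\}$ and $\min\{1,d/N\}$. For $p=1$, projection gives $O(\sqrt{\ln d/N})$ [Bas19, AS19].

Błasiok, Bun, Nikolov, and Steinke [BBNS19] split the data into scales and estimate each scale separately, an idea that we also use. The exponent $\min\{1/2,\,2/p-1\}$ for $N\ll d$ can be read from their bounds and [DJW13], up to logarithmic factors and with unlimited communication. We obtain the exact order in every regime, together with the number of bits it requires.

Our floor is the square of an entropy number of the $\ell_p$ ball [Sch84]. For $p=1$ it is also the squared Gelfand width [GG84]. For $1<p<2$, however, a linear sketch with $m\le d/2$ rows has worst-case error $\Omega(\min\{1,d^{1-1/p}/\sqrt m\})$ [Glu84]. Our encoder is therefore nonlinear, in the spirit of multiscale bounds for convex hulls [CKP99].

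**Organization.** Section 2 gives the model and the tools we quote, and Section 3 states the results. Section 4 proves the lower bounds and then the matching upper bounds. Section 5 treats optimization, and Section 6 describes what remains open.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\mathcal B_p^d$ for the unit $\ell_p$ ball. A radius $a$ multiplies all risks by $a^2$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend at most on $p$.

### 2.1 Compressed and Private Mean Estimation via Minimax Risk

**Definition 1 (Private-coin scheme).** A scheme with $M$ symbols consists of channels $W_i(y|x)$ from $\mathcal B_p^d$ to $[M]$ and a decoder $\hat x:[M]^n\to\mathbb R^d$. Given the data, the messages $Y_i\sim W_i(\cdot|x_i)$ are independent. The scheme is $\epsilon_0$-LDP if $W_i(y|x)\le e^{\epsilon_0}W_i(y|x')$ for all $i,y,x,x'$. It is *symmetric* if the channels are equal and the decoder depends only on the multiset of messages.

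The risk of a scheme is

$$\rho^2=\sup_{x_1,\dots,x_n\in\mathcal B_p^d}\mathbb E\,|\hat x(Y^n)-\bar x|^2 .$$

Let $r_p$ be its infimum over $\epsilon_0$-LDP schemes with $M$ symbols. For $M=2^b$, this is the quantity $r^{p,d}_{\epsilon_0,b,n}(1)$ of [GDD+20]. By Jensen's inequality, randomized decoders do not help.

The function $h(s)=s\ln(ed/s)$ is an increasing bijection of $(0,d]$. For arguments in this interval,

$$h(\lambda s)\le\lambda\ln(e/\lambda)\,h(s)\quad(\lambda\le1),\qquad h(\lambda s)\le\lambda h(s)\quad(\lambda\ge1),\tag{1}$$

$$h^{-1}(m)\le \frac{m}{\ln(ed/m)}\le 2h^{-1}(m).\tag{2}$$

To see (2), put $m=h(s)$ and $L=\ln(ed/s)$, so that $\ln(ed/m)=L-\ln L\in[L/2,L]$. In particular, changing $m$ by a constant factor changes $h^{-1}(m)$ by at most a constant factor.

### 2.2 Tools from Geometry and Information Theory

**Lemma 1 (Kashin representation [LV10]).** There is an absolute constant $K$ with the following property. For every $m$ there are $f_1,\dots,f_{2m}\in\mathbb R^m$ such that $\sum_j\langle f_j,y\rangle^2=|y|^2$ for all $y$, and every $z\in\mathcal B_2^m$ can be written as $\sum_ja_jf_j$ with $\max_j|a_j|\le K/\sqrt m$.

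**Lemma 2 (Gaussian sketch).** For every real $k\in[1,d]$ there is a matrix $A$ with $O(h(k))$ rows such that, for all $v\in\mathbb R^d$,

$$|v|\le2|Av|+\frac{\|v\|_1}{\sqrt k},\qquad |Av|\le2|v|+\frac{\|v\|_1}{\sqrt k}.$$

This is standard. The set $\mathcal B_2^d\cap\sqrt k\,\mathcal B_1^d$ has Gaussian width $O(\sqrt{h(k)})$ [PV13]. The matrix deviation inequality [LMPV17] then gives such an $A$ with $\big||Av|-|v|\big|\le1/2$ on this set. Both inequalities follow by homogeneity.

**Lemma 3 (Two facts about the cube).** Let $U$ be uniform on $\{\pm1\}^d$.

1. [Tal95, Proposition 2.1.1] If $\Pr[U\in B]\ge1/2$, then the Hamming distance from $U$ to $B$ is at least $t$ with probability at most $2e^{-t^2/d}$.
2. (A consequence of Mrs. Gerber's lemma [WZ73].) Let $S$ be obtained by flipping each coordinate of $U$ independently with probability $(1-\gamma)/2$. If $S-U-Y$ is a Markov chain, then $I(S;Y)\le\gamma^2I(U;Y)$.

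Information is measured in nats. We also use the standard fact that an $\epsilon_0$-LDP channel has mutual information at most $2\min\{\epsilon_0^2,\epsilon_0\}$, and at most $\epsilon_0$, under every input distribution.

## 3 Main Results

Section 3.1 states the results on mean estimation, and Section 3.2 gives a consequence for shuffled SGD. Table 1 collects the notation.

| Symbol | Description |
|---|---|
| $n,\ d$ | Number of clients, dimension |
| $M$ | Number of symbols, $2^b$ |
| $N$ | $n\epsilon_0^2$ |
| $\theta$ | $2/p-1$ |
| $h(s)$ | $s\ln(ed/s)$ |

*Table 1: Notation.*

### 3.1 Compressed and Private Mean Estimation

For $1\le p<2$ and $0<m\le d$, define

$$\psi_p(m)=\min\left\{1,\left(\frac{\ln(ed/m)}{m}\right)^{\theta}\right\}.$$

Also define

$$\sigma_p(N)=\begin{cases}
d/N & \text{if } N\ge d^2,\\
\min\big\{1,\sqrt{\ln(ed^2/N)/N}\big\} & \text{if } N<d^2 \text{ and } p\le4/3,\\
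d^{-1}(d^2/N)^{1-\theta} & \text{if } d\le N<d^2 \text{ and } p>4/3,\\
\psi_p(N) & \text{if } N<d \text{ and } p>4/3.
\end{cases}$$

**Theorem 1 (Error floor).** There is an absolute constant $c>0$ such that, for every $n$, every scheme with $M\le d/2$ symbols, private or not, satisfies

$$\rho^2\ge\begin{cases}c\,\psi_p(M)&\text{if }1\le p<2,\\ c\,d^{1-2/p}&\text{if }2\le p\le\infty.\end{cases}$$

**Theorem 2 ($p<2$).** For $1\le p<2$, $0<\epsilon_0\le1$, and all $n,d\ge1$,

$$r_p\asymp\begin{cases}\psi_p(M)+\sigma_p(N)&\text{if }M\le d/2,\\ \sigma_p(N)&\text{if }M\ge8d.\end{cases}$$

Symmetric schemes attain these rates.

**Theorem 3 ($p\ge2$).** Let $2\le p\le\infty$ and $\epsilon_0>0$. Put $\kappa=\min\{\epsilon_0^2,\epsilon_0,\ln(2+M/d)\}$, and suppose $\kappa\le d$. Then

$$r_p\gtrsim d^{1-2/p}\min\left\{1,\frac d{n\kappa}\right\}.$$

If $M\ge4d$, a symmetric scheme attains this rate. The constants are absolute.

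Theorem 1 is proved in Section 4.1, Theorem 2 in Sections 4.2 and 4.5, and Theorem 3 in Sections 4.3 and 4.4.

**Remark 1 (Bits needed for a given accuracy).** Let $p<2$ and $C_pd^{-\theta/2}\le\alpha\le c_p$, for suitable constants. The least $b$ that permits risk $\alpha^2$ with sufficiently many clients is

$$b=\frac{2p}{2-p}\log_2\frac1\alpha+\log_2\ln\!\big(e\,d\,\alpha^{2p/(2-p)}\big)+O_p(1).$$

Thus [GDD+20, Theorem 4] fails for general decoders whenever $p<2$. For $p\ge2$ it extends to all decoders, at the cost of one bit and a constant factor.

**Remark 2 (Comparison with the rate $d/N$).** Theorem 3 of [GDD+20] states that $r_p\gtrsim\min\{1,d/N\}$ for $p\le2$. For $p<2$, Theorem 2 shows that the true risk is of smaller order throughout $\ln d\ll N\ll d^2$. For $p=1$ this discrepancy is already visible from the projection bounds cited above.

**Remark 3 (The cost of private coins).** For $p=2$ and $M\ge4d$, Theorem 3 is the public-coin rate of [CKÖ20] with $b$ replaced by $b-\log_2d$. Taking $p=\infty$ and $M=2d$ shows that the mechanism of [GDD+20, Theorem 7] is order optimal for its message length at every $\epsilon_0$, whenever its risk bound is nontrivial. That paper shows optimality only for $\epsilon_0\le1$.

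### 3.2 Optimization

Let $F$ be an average of convex losses over records divided equally among clients. Suppose that their subgradients have $\ell_p$ norm at most $L$, where $p<2$, and that the closed convex constraint set $\mathcal C$ has Euclidean diameter $D$.

**Corollary 1.** Let $\epsilon_0\le1$ and $M=2^b\le d/2$. Run CLDP-SGD [GDD+20, Algorithm 1] for $R$ rounds with step size $D/(L\sqrt R)$, sampling $n$ clients and one record per sampled client in each round. Use the mechanism and decoder of Theorem 2, and project each gradient estimate onto $L\mathcal B_2^d$. Then:

1. **Privacy:** the central privacy guarantee of CLDP-SGD is unchanged.
2. **Communication:** each sampled client sends $b$ bits per round.
3. **Convergence:** the average iterate $\bar w$ satisfies
$$\mathbb EF(\bar w)-\min_{\mathcal C}F\lesssim LD\left(R^{-1/2}+\sqrt{\psi_p(M)+\sigma_p(N)}\right).$$

For fixed $\epsilon_0$ and $\alpha$, excess risk $\alpha LD$ is therefore reached with $O(\ln d)$ messages in total, each of $\log_2\log_2d+O(1)$ bits. The bound of [GDD+20, Theorem 1] requires $\Omega(d)$ messages of more than $\log_2d$ bits. The proof is in Section 5.

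## 4 Compressed and Private Mean Estimation

In Sections 4.1–4.3 we fix an arbitrary scheme and bound its risk from below. Sections 4.4 and 4.5 construct the matching schemes.

### 4.1 Lower Bound for $M\le d/2$: Proof of Theorem 1

Equip the bounded functions on $\mathcal B_p^d$ with the supremum norm. For $f_u(x)=\langle u,x\rangle$ we have $\|f_u\|_\infty=\|u\|_{p'}$, where $1/p+1/p'=1$. Let $E_i$ be the span of the functions $W_i(y|\cdot)$, $y\in[M]$. It has dimension at most $M$ and contains the constants.

**Lemma 4.** If $|u|\le1$, then $\frac1n\sum_i\operatorname{dist}(f_u,E_i)\le\rho$.

*Proof.* Consider the countably supported signed measures on $\mathcal B_p^d$, with the $\ell_1$ norm. Let $E_i^\perp$ consist of those that annihilate $E_i$.

By Hahn–Banach, the restriction of $f_u$ to $E_i^\perp$ has an extension of the same norm, which is given by a bounded function $f'$. The difference $f_u-f'$ vanishes on the common kernel of the finitely many functionals $W_i(y|\cdot)$, so it lies in $E_i$. Hence

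$$\operatorname{dist}(f_u,E_i)\le\sup\Big\{\int f_u\,d\nu:\ \nu\in E_i^\perp,\ \|\nu\|_1\le1\Big\}.$$

Take any such $\nu_i$ for each client. It has total mass zero, so $\nu_i=(P_i-Q_i)/2$ for probability distributions $P_i,Q_i$. These induce the same law of $Y_i$.

The priors $\prod_iP_i$ and $\prod_iQ_i$ therefore give the same value of $\mathbb E\langle u,\hat x\rangle$. Under each prior, this value is within $\rho$ of $\mathbb E\langle u,\bar x\rangle$. It follows that $\frac2n\sum_i\int f_u\,d\nu_i\le2\rho$. Taking suprema proves the lemma. ∎

We now show that no $M$-dimensional space approximates most of the functions $f_u$. Fix $k\in[d]$ and $k$ disjoint blocks of $\ell=\lfloor d/k\rfloor$ coordinates. Let $v$ have one nonzero entry in each block, with a uniform position and a uniform value in $[1/2,1]$, independently across blocks. Put $u=v/\sqrt k$. Then $|u|\le1$ and $\|f_u\|_\infty\le\Lambda:=k^{-\theta/2}$.

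Fix an absolute constant $\eta<1/96$ such that $2(7/\eta)^{1/2}(96\eta)^{3/4}\le1/e$, and suppose that $\rho\le\eta\Lambda$. By Lemma 4 and Markov's inequality, some $i$ satisfies

$$\Pr[\operatorname{dist}(f_u,E_i)\le2\eta\Lambda]\ge1/2 .$$

The approximants lie in the ball of radius $3\Lambda$ in $E_i$. That ball is covered by at most $(7/\eta)^M$ balls of radius $\eta\Lambda$. If the approximants for $v$ and $v_0$ lie in the same small ball, then $\|v-v_0\|_{p'}\le6\eta k^{1/p'}$.

In that case $v$ and $v_0$ are within $24\eta<1/4$ in supremum norm on at least $3k/4$ blocks. For fixed $v_0$, a given block has this property with probability at most $96\eta/\ell$, because the positions must agree and the values must be close. A union bound gives

$$\frac12\le\Big(\frac7\eta\Big)^M2^k\Big(\frac{96\eta}{\ell}\Big)^{3k/4}\le\Big(\frac7\eta\Big)^{M-k/2}e^{-k}\ell^{-3k/4}.\tag{3}$$

For $k=d$ the right side is at most $e^{-d}$, a contradiction. Thus $\rho^2\ge\eta^2d^{-\theta}$, which proves the case $p\ge2$.

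For general $k$ we have $k\ln(e\ell)\ge h(k)/2$, so the right side of (3) is at most $(7/\eta)^Me^{-3h(k)/8}$. This is again a contradiction if $h(k)\ge C_0M$, for a large absolute constant $C_0$. Choose $k=\lceil h^{-1}(\min\{C_0M,d\})\rceil$. Then $\rho^2\ge\eta^2k^{-\theta}$, and (2) gives $k=O(\max\{1,M/\ln(ed/M)\})$. Since $0<\theta\le1$ for $p<2$, Theorem 1 follows. ∎

### 4.2 Lower Bound for $p\in[1,2)$: Proof of Theorem 2

The first lemma lets us pass between empirical and population means.

**Lemma 5.** For all $p$, $\epsilon_0$, and $k\in[d]$,

$$\rho^2\ge\frac{2}{\pi e}\cdot\frac{k^{-\theta}}n\,\exp\big(-2\min\{\epsilon_0,\ln M\}/k\big).$$

*Proof.* Give client $i$ the vector $k^{-1/p}X_i$, padded with zeros, where the $X_i$ are independent and uniform on $[-1,1]^k$. They remain independent given $Y^n$. Hence $\rho^2\ge k^{-2/p}n^{-2}\sum_iD_i$, where $D_i=\mathbb E|X_i-\mathbb E[X_i|Y_i]|^2$.

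The differential entropy of $X_i$ given $Y_i$ is at least $k\ln2-\min\{\epsilon_0,\ln M\}$. By the Gaussian maximum-entropy bound, it is at most $\frac k2\ln(2\pi eD_i/k)$. Solving for $D_i$ proves the lemma. ∎

**Lemma 6.** Let $p<2$ and $\epsilon_0\le1$. For positive integers $t,q$ with $k=tq\le d$,

$$\rho^2\gtrsim t^{-\theta}\min\{1/q,\ h(k)/N\}.$$

*Proof.* Take $k$ disjoint blocks of size $\ell=\lfloor d/k\rfloor$. Let $V_1,\dots,V_k$ be independent, with $V_j$ uniform on the $2\ell$ signed basis vectors of block $j$. Divide the blocks into $q$ groups of size $t$, and put $Z_g=t^{-1/p}\sum_{j\in\text{group }g}V_j\in\mathcal B_p^d$.

Given $V=(V_j)$, draw the data independently. Each $x_i$ equals $0$ with probability $1-\gamma$, and equals each $Z_g$ with probability $\gamma/q$. The population mean is $\mu=a\sum_jV_j$, where $a=\gamma t^{-1/p}/q$.

The law of $Y_i$ given $V$ is

$$P_V(y)=W_i(y|0)+\frac\gamma q\sum_g\big(W_i(y|Z_g)-W_i(y|0)\big).$$

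The summands are independent and are bounded in absolute value by $(e^{\epsilon_0}-1)W_i(y|0)$. Also $P_V(y)\ge e^{-\epsilon_0}W_i(y|0)$. Bounding relative entropy by the $\chi^2$ divergence gives

$$I(V;Y_i)\le\sum_y\frac{\operatorname{Var}P_V(y)}{\mathbb EP_V(y)}\le\frac{e^{\epsilon_0}(e^{\epsilon_0}-1)^2\gamma^2}{q}\le\frac{9\epsilon_0^2\gamma^2}q .$$

Set $\gamma^2=\min\{1,\,qk\ln(2\ell)/(90N)\}$. The messages are independent given $V$, so $I(V;Y^n)\le0.1\,k\ln(2\ell)$. Hence $\sum_jH(V_j|Y^n)\ge0.9\,k\ln(2\ell)$.

Estimate each $V_j$ by the signed basis vector nearest to block $j$ of $\hat x/a$, and let $\delta$ be the average error probability. Fano's inequality and concavity of the binary entropy $H_2$ give $H_2(\delta)+\delta\ln(2\ell)\ge0.9\ln(2\ell)$, so $\delta\ge0.1$. Each wrong block contributes at least $a^2/2$ to $|\hat x-\mu|^2$. Since $k\ln(2\ell)\ge h(k)/3$,

$$\mathbb E|\hat x-\mu|^2\ge\frac{ka^2}{20}=\frac{\gamma^2t^{-\theta}}{20q}\gtrsim t^{-\theta}\min\{1/q,\ h(k)/N\}.$$

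Finally, $\mathbb E|\hat x-\mu|^2\le2\rho^2+2/n\lesssim\rho^2$, by Lemma 5 with a one-dimensional cube. ∎

For $N<d^2$, put $\lambda=\ln(ed^2/N)$ and $s_N=\sqrt{N/\lambda}<d$. Then $h(s_N)=s_N(1+\lambda+\ln\lambda)/2$, so

$$\frac1{2s_N}\le\frac{h(s_N)}N\le\frac1{s_N}.\tag{4}$$

Lemma 6 now gives $\rho^2\gtrsim\sigma_p(N)$ in each of the four regimes:

- If $N\ge d^2$, take $t=1$ and $q=d$.
- If $N<d^2$ and $p\le4/3$, take $t=1$ and $q=\lceil s_N\rceil$, and use (4).
- If $d\le N<d^2$ and $p>4/3$, take $t=\lfloor d^2/N\rfloor$ and $q=\lfloor d/t\rfloor$. Both $1/q$ and $h(tq)/N$ are at least $d/(2N)$.
- If $N<d$ and $p>4/3$, take $q=1$ and $t=\lceil h^{-1}(N)\rceil$, and use (2).

Together with Theorem 1, this proves the lower bounds in Theorem 2.

### 4.3 Lower Bound for $p\in[2,\infty]$: Proof of Theorem 3

A message can carry $\ln M$ nats. The next lemma reduces this to $O(\ln(2+M/d))$ by adapting the data distribution to the channel.

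**Lemma 7.** For every channel $W$ from $\{\pm1\}^d$ to $[M]$, there are distributions $P_u$ on $\{\pm1\}^d$, indexed by $u\in\{\pm1\}^d$, with the following property. If $U$ is uniform, $X\sim P_U$, and $Y\sim W(\cdot|X)$, then

$$\mathbb E\langle U,X\rangle\ge d/16\qquad\text{and}\qquad I(U;Y)=O(\ln(2+M/d)).$$

*Proof.* If $d<45$, take $X=U$. Otherwise, let $Q$ be the output law under a uniform input, and set

$$\eta=\frac18,\qquad z=\frac1{2+128M/d},\qquad s=\frac d{64\ln(1/z)},\qquad \pi(y)=2Q(y)+\frac1s .$$

Let $P_u$ maximize $\mathbb E_P\langle u,X\rangle/d$ among distributions $P$ whose output law is pointwise at most $\pi$. Call the maximum $\mathrm{val}(u)$. The uniform distribution is feasible, so $\mathrm{val}(u)\ge0$. Comparing each output law with the normalization of $\pi$ gives

$$I(U;Y)\le\ln\sum_y\pi(y)=\ln(2+M/s)=O(\ln(2+M/d)).$$

It remains to show that $\mathrm{val}(U)\ge\eta$ with probability at least $1/2$.

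Suppose $\mathrm{val}(u)<\eta$, and write $Wg(x)=\sum_yW(y|x)g(y)$. Linear programming duality gives $g:[M]\to[0,\infty)$ such that

$$\langle u,x\rangle/d\le Wg(x)+\eta-\langle\pi,g\rangle\qquad\text{for all }x.\tag{5}$$

Averaging over uniform $x$ yields $\langle Q,g\rangle+\|g\|_1/s\le\eta$.

Round each value of $g$ down to a multiple of $\eta$, obtaining $g'$. Since $\langle Q,g'\rangle\le\eta$, the set $B_{g'}=\{x:Wg'(x)\le2\eta\}$ contains at least half of the cube. Since $Wg\le Wg'+\eta$, inequality (5) gives $\langle u,x\rangle/d\le4\eta=1/2$ on $B_{g'}$. So $u$ has Hamming distance at least $d/4$ from $B_{g'}$. By Lemma 3, one function $g'$ can arise for at most a fraction $2e^{-d/16}$ of all $u$.

The vector $g'/\eta$ has nonnegative integer entries with sum at most $s$. The number of such vectors is at most

$$z^{-s}(1-z)^{-M}\le\exp\big(s\ln(1/z)+2zM\big)\le e^{d/32}.$$

Therefore $\Pr[\mathrm{val}(U)<\eta]\le2e^{-d/32}\le1/2$. ∎

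To prove the lower bound, restrict the data to $d^{-1/p}[-1,1]^d$ and rescale this cube to $[-1,1]^d$. The rescaled risk is at most $d\omega^2$, where $\omega^2=\rho^2/d^{1-2/p}$. The assumption $\kappa\le d$ implies $\min\{\epsilon_0,\ln M\}\le2d$. Lemma 5 with $k=d$ then gives $\omega\gtrsim n^{-1/2}$.

Let $S$ be uniform on $\{\pm1\}^d$. Independently for each client, obtain $U_i$ by flipping each coordinate of $S$ with probability $(1-\gamma)/2$. Then draw $x_i$ from the distribution that Lemma 7 assigns to $U_i$ for the channel $W_i$.

The channel $U_i\to Y_i$ is also $\epsilon_0$-LDP, so $I(U_i;Y_i)\le C_1\kappa$ for an absolute constant $C_1$. By conditional independence and Lemma 3, $I(S;Y^n)\le C_1n\gamma^2\kappa$. Choose $\gamma^2=\min\{1,\,d/(2048C_1n\kappa)\}$. Pinsker's inequality, applied to the independent coordinates of $S$, gives

$$\mathbb E\,\big|\mathbb E[S|Y^n]\big|^2\le2I(S;Y^n)\le d/1024 .$$

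Since $\mathbb E[S|U_i,x_i]=\gamma U_i$, Lemma 7 gives $\mathbb E\langle S,\bar x\rangle\ge\gamma d/16$.

Passing from the function $\mathbb E[x_i|U_i=\cdot\,]$ to $\mathbb E[x_i|S=\cdot\,]$ multiplies each Fourier coefficient of degree $j$ by $\gamma^j$. The total variance of $\mathbb E[x_i|S]$ is therefore at most $\gamma^2d$. With $m_0=\mathbb E\bar x$, it follows that $\mathbb E|\bar x-m_0|^2\le\gamma^2d+d/n$. Two applications of Cauchy–Schwarz give

$$\frac{\gamma d}{16}-\omega d\le\mathbb E\langle S,\hat x\rangle=\mathbb E\big\langle\mathbb E[S|Y^n],\,\hat x-m_0\big\rangle\le\frac d{32}\big(\gamma+n^{-1/2}+\omega\big).$$

Thus $\gamma\lesssim\omega+n^{-1/2}\lesssim\omega$, which is the lower bound in Theorem 3.

### 4.4 Achievability for $p\in[2,\infty]$: Proof of Theorem 3

Fix an integer $s\in[m]$. Partition $[2m]$ into $q=\lceil2m/s\rceil$ groups of size at most $s$, and put $\lambda=\tanh(\epsilon_0/(2s))$.

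**Algorithm 1** (Kashin response, client side). Input: $z\in\mathcal B_2^m$.

1. Write $z=\sum_ja_jf_j$ as in Lemma 1.
2. Choose a group $G$ uniformly at random.
3. For $j\in G$, draw independent signs $\beta_j$ with mean $\lambda a_j\sqrt m/K$.
4. Send $G$ and the signs. The message represents the vector $\mathcal R(z)=\frac{qK}{\lambda\sqrt m}\sum_{j\in G}\beta_jf_j$.

**Lemma 8.** Algorithm 1 is $\epsilon_0$-LDP and uses at most $2^{s+1}m$ symbols. It satisfies $\mathbb E\mathcal R(z)=z$ and $|\mathcal R(z)|^2\le9K^2m/(s\lambda^2)$. If $s=1$ and $\epsilon_0\le1$, then $\mathbb E\langle y,\mathcal R(z)\rangle^2\lesssim|y|^2/\epsilon_0^2$ for every $y$.

*Proof.* The group is independent of $z$, and each sign has likelihood ratio at most $(1+\lambda)/(1-\lambda)=e^{\epsilon_0/s}$. The symbol count and unbiasedness are immediate. The norm bound follows from $|\sum_jc_jf_j|^2\le\sum_jc_j^2$ and $q\le3m/s$. For $s=1$, the frame identity gives $\mathbb E\langle y,\mathcal R(z)\rangle^2=2K^2|y|^2/\lambda^2$, and $\lambda\ge\epsilon_0/3$ when $\epsilon_0\le1$. ∎

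For $p\ge2$ we have $\mathcal B_p^d\subseteq d^{1/2-1/p}\mathcal B_2^d$. Rescale, apply Algorithm 1 with $m=d$ and

$$s=\max\big\{1,\ \min\{\lfloor\epsilon_0\rfloor,\ \lfloor\log_2(M/d)\rfloor-1,\ d\}\big\},$$

and average the reports. If $M\ge4d$, this uses at most $M$ symbols and $s\lambda^2\gtrsim\kappa$. The risk is therefore $O(d^{1-2/p}\cdot d/(n\kappa))$. The estimate $0$ has risk at most $d^{1-2/p}$, so Theorem 3 is proved. ∎

### 4.5 Achievability for $p\in[1,2)$: Proof of Theorem 2

Each client separates its coordinates by magnitude, rescales each layer, and sketches the layers separately. After rescaling, all the sketches together have bounded Euclidean norm. One message can then serve every layer without dividing the privacy budget.

Let $1<p<2$, fix reals $1<T\le k\le d$, and put $\alpha^2=T^{1-\theta}/k$. Note that $1\le\alpha^{-2}\le d$. Below, $t$ ranges over the powers of two in $[1,T)$. Define

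$$z_t(x)_j=t^{\theta/2}\,x_j\,\mathbf 1\big\{\tfrac1{2t}<|x_j|^p\le\tfrac1t\big\},\qquad x^\circ=x-\sum_tt^{-\theta/2}z_t(x).$$

The entries of $z_t(x)$ are at most $t^{-1/2}$ in absolute value. If $n_t$ of them are nonzero, then $\sum_tn_t/t\le2$. The entries of $x^\circ$ are at most $T^{-1/p}$ in absolute value. Consequently

$$\sum_t|z_t(x)|^2\le2,\qquad\sum_t\frac{\|z_t(x)\|_1}{\sqrt t}\le2,\qquad|x^\circ|^2\le T^{-\theta}.\tag{6}$$

Put $\gamma=\frac12\min\{1-\theta,|1-2\theta|\}$ if $p\ne4/3$, and $\gamma=1/4$ if $p=4/3$. Set

$$k_t=\alpha^{-2}t^{1-\theta}\min\{t,T/t\}^\gamma,\qquad\text{so that}\qquad t\le k_t\le k\,(t/T)^{1-\theta-\gamma}.\tag{7}$$

Let $A_t$ be the matrix of Lemma 2 for $k_t$. These matrices are fixed in advance and work for all data, so no shared randomness is needed. By (1) and (7), their total number of rows is $m\le C_ph(k)$, for a constant $C_p\ge1$.

**Algorithm 2** (Layered sketch).

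*Client with input $x$:*

1. Concatenate the vectors $A_tz_t(x)$. In the *long* version, also append $T^{\theta/2}x^\circ$. The *short* version omits this block.
2. Divide the result by $6$ and apply Algorithm 1 with $s=1$.

*Server:*

3. Average the reports and multiply by $6$. Let $\hat y_t$ be the block for layer $t$.
4. Choose $\hat z_t$ to minimize $|A_tz-\hat y_t|$ subject to $\|z\|_1\le2\sqrt t$.
5. Output $\sum_tt^{-\theta/2}\hat z_t$. In the long version, add $T^{-\theta/2}$ times the last block.

By Lemma 2, (6), and $k_t\ge t$, the vector in step 1 has norm at most $2\sqrt2+2+1<6$. The two versions are thus symmetric $\epsilon_0$-LDP schemes, with $4m$ and $4(m+d)$ symbols.

**Lemma 9.** Let $\nu=h(\alpha^{-2})/N$ if $p\le4/3$, and $\nu=T^{-\theta}h(k)/N$ if $p>4/3$. For $p=4/3$, replace step 4 by the decoder of Appendix A. Then the short version has risk $\lesssim\alpha^2+\nu+T^{-\theta}$, and the long version has risk $\lesssim\alpha^2+\nu+T^{-\theta}d/N$.

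*Proof.* The last term in each bound accounts for $x^\circ$, by (6) and Lemma 8 respectively. Put $\bar z_t=\frac1n\sum_iz_t(x_i)$ and $e_t=\hat z_t-\bar z_t$. It remains to prove

$$\mathbb E\Big|\sum_tt^{-\theta/2}e_t\Big|^2\lesssim\alpha^2+\nu.\tag{8}$$

For every $p\in(1,2)$, the choice (7) gives

$$\sum_tt^{-\theta/2}\sqrt{t/k_t}=\alpha\sum_t\min\{t,T/t\}^{-\gamma/2}\lesssim\alpha.\tag{9}$$

Suppose $p\ne4/3$, and let $\xi_t=\hat y_t-A_t\bar z_t$. Lemma 8 gives $\mathbb E|\xi_t|^2\lesssim h(k_t)/N$. Since $\bar z_t$ is feasible in step 4, we have $|A_te_t|\le2|\xi_t|$ and $\|e_t\|_1\le4\sqrt t$. By Lemma 2,

$$|e_t|\le4|\xi_t|+4\sqrt{t/k_t}.\tag{10}$$

By (1) and (7),

$$\frac{t^{-\theta}h(k_t)}N\le\begin{cases}t^{1-2\theta+\gamma}\,\nu\le t^{-\gamma}\,\nu&\text{if }p<4/3,\\ (t/T)^{1-2\theta-\gamma}\ln(eT/t)\,\nu\le(t/T)^{\gamma}\ln(eT/t)\,\nu&\text{if }p>4/3.\end{cases}$$

In both cases the square roots sum to $O(\sqrt\nu)$. Minkowski's inequality, (9), and (10) now give (8). Appendix A proves (8) for $p=4/3$. ∎

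For $p=1$ we use only the short version, with the single layer $z_1(x)=x$ and $k_1=k$. Inequality (10) gives risk $\lesssim1/k+h(k)/N$. This is the first bound of Lemma 9 with $T=k$ and $\theta=1$.

**Choice of parameters.** Define $k_*$ by $C_ph(k_*)=\min\{M/4,d\}$. For $k\le k_*$ the short version uses at most $M$ symbols, and so does the long version if $M\ge8d$. By (2), $k_*\asymp M/\ln(ed/M)$ if $M\le d/2$, and $k_*\asymp d$ if $M\ge8d$.

Let $\alpha^2$ be $C_p'$ times the rate claimed in Theorem 2, where $C_p'\ge1$ is sufficiently large. We show that risk $\lesssim\alpha^2$ is attainable. If $\alpha\ge1$, the estimate $0$ suffices, so assume $\alpha<1$.

For $p\le4/3$ we have

$$h(\alpha^{-2})/N\le\alpha^2\qquad\text{whenever }\alpha^{-2}\le d.\tag{11}$$

If $N\ge d^2$, this follows from $h\le d$. Otherwise $\alpha^{-2}\le s_N$, and it follows from (4).

*Case 1: $\alpha^{-2/\theta}\le k_*$.* Use the short version with $T=k=\alpha^{-2/\theta}$, so that $T^{1-\theta}/k=T^{-\theta}=\alpha^2$. For $p\le4/3$, (11) gives $\nu\le\alpha^2$.

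For $p>4/3$ we have $\nu=\alpha^2h(k)/N$, and it suffices to check $h(k)\le2N$. This is clear if $N\ge d$. If $N<d$, it follows from (1) and $k\le N/\ln(ed/N)\le2h^{-1}(N)$.

For large $C_p'$, Case 1 includes every instance with $M\le d/2$. It also includes every instance with $p>4/3$ and $N<d$.

*Case 2: $\alpha^{-2/\theta}>k_*$.* Now $M\ge8d$, and $N\ge d$ if $p>4/3$. Put $k=k_*\asymp d$. The definition of $\sigma_p$ gives $\alpha^2\ge\min\{N^{-1/2},d/N\}$.

Suppose first that $k\alpha^2\le1$, which always holds here when $p=1$. Then $N\gtrsim d^2$, and hence $d/N\lesssim\alpha^2$. It suffices to apply Algorithm 1 directly to $x$, with $s=1$.

Otherwise, use the long version with $T=(k\alpha^2)^{1/(1-\theta)}\in(1,k)$. We claim that $T\gtrsim d^2/N$. This is trivial if $N\ge d^2$. If $N<d^2$, then

$$T^{1-\theta}\gtrsim d\,\sigma_p(N)\ge(d^2/N)^{1-\theta},$$

where for $p\le4/3$ we used $1-\theta\le1/2$. Therefore $T^{-\theta}d/N\lesssim T^{1-\theta}/d\le\alpha^2$. This also bounds $\nu$ for $p>4/3$, while (11) bounds it for $p\le4/3$. Theorem 2 is proved. ∎

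## 5 Optimization: Proof of Corollary 1

**Privacy and communication.** The privacy analysis of [GDD+20, Section 5.1] concerns the shuffled messages and uses only that the clients apply a common $\epsilon_0$-LDP randomizer. Our randomizer has this property and has at most $2^b$ outputs. Our decoder is a function of the shuffled messages, so it is post-processing.

**Convergence.** Let $\rho^2$ be the risk of the scheme on the unit ball. In round $j$, let $\bar g_j$ be the mean of the sampled subgradients at the iterate $w_j$, and let $\hat g_j$ be its projected estimate. Then $|\hat g_j|\le L$ and $\mathbb E|\hat g_j-\bar g_j|\le L\rho$.

For a minimizer $w^*$, the usual telescoping bound for projected gradient descent gives $\sum_j\langle\hat g_j,w_j-w^*\rangle\le LD\sqrt R$ on every sample path. Given the past, $\bar g_j$ is an unbiased estimate of a subgradient of $F$ at $w_j$. Hence

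$$\mathbb EF(\bar w)-F(w^*)\le\frac1R\sum_j\mathbb E\langle\bar g_j,w_j-w^*\rangle\le LD\,(R^{-1/2}+\rho).$$

Theorem 2 bounds $\rho$. ∎

## 6 Discussion

The $\log_2d$-bit barrier of [GDD+20] has different causes on the two sides of $p=2$. For $p<2$ it comes from the averaging decoder, and layered sketches reduce it to $\log_2\log_2d+O(1)$ at fixed accuracy. For $p\ge2$ it is inherent in private randomness, and it persists as an additive cost when more bits are available.

Some cases remain open. We do not determine the risk for $d/2<M<8d$ when $p<2$, or in general for $d/2<M<4d$ when $p\ge2$. For $p<2$ and $\epsilon_0>1$, the floor of Theorem 1 is still tight as $n\to\infty$, but we do not know the exact dependence on $n$. Finally, Algorithm 2 solves convex programs of polynomial size, whereas our decoder for $p=4/3$ uses exponentially many tests.

## Appendix A: Proof of Lemma 9 for $p=4/3$

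Here $\theta=1/2$, and all layers can contribute noise of the same order. Adding their errors by the triangle inequality would lose an unbounded factor. We instead use a decoder whose errors are mostly small in every coordinate, so that errors from different layers are nearly orthogonal. It combines truncated one-dimensional estimates, as in heavy-tailed mean estimation [LM19].

**The tests.** For $s\in[d]$, let $\mathcal U_s$ be the union of $1/2$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. We may take $|\mathcal U_s|\le\binom ds5^s\le e^{3h(s)}$.

The first inequality of Lemma 2, read as an inequality of support functions, says that

$$\mathcal B_2^d\subseteq\{A_t^{\top}y:|y|\le2\}+k_t^{-1/2}\mathcal B_\infty^d .$$

For each $t$, $s$, and $w\in\mathcal U_s$, we can therefore fix $y$ with $|y|\le2$ and $\|A_t^\top y-w\|_\infty\le k_t^{-1/2}$.

Let $\zeta_i$ be $6$ times the inner product of $y$ with block $t$ of client $i$'s report. By Lemma 8, $\mathbb E\zeta_i^2\le v:=C/\epsilon_0^2$ for an absolute constant $C$. By (6), the average $\frac1n\sum_i\mathbb E\zeta_i=\langle A_t^\top y,\bar z_t\rangle$ is within $F_t:=2\sqrt{t/k_t}$ of $\langle w,\bar z_t\rangle$.

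Clip each $\zeta_i$ to $[-B,B]$, where $B=\sqrt{nv/h(s)}$, and let $\hat S_{t,s,w}$ be the average of the clipped values. Clipping changes each expectation by at most $v/B$. For $\lambda\ge1$, Bernstein's inequality gives

$$\Pr\Big[\,\big|\hat S_{t,s,w}-\langle w,\bar z_t\rangle\big|>F_t+4\lambda\sqrt{vh(s)/n}\,\Big]\le2e^{-\lambda h(s)}.$$

**The decoder.** For a family $z=(z_t)$, define

$$\Delta(z)=\max_{t,s,w}\frac{\big(|\hat S_{t,s,w}-\langle w,z_t\rangle|-F_t\big)_+}{\sqrt{h(s)/N}} .$$

The server chooses $\hat z$ to minimize $\Delta$ subject to $\sum_t\|z_t\|_1/\sqrt t\le2$. This choice depends only on the multiset of messages.

Put $Z=\Delta(\bar z)$. There are at most $d$ layers, and $h(s)\ge\ln(ed)$. For $\lambda\ge5$, a union bound gives

$$\Pr[Z>4\sqrt C\lambda]\le2d^2(ed)^{3-\lambda}\le2e^{3-\lambda}.$$

Hence $\mathbb EZ^2\lesssim1$. By (6), $\bar z$ is feasible, so $\Delta(\hat z)\le Z$. The net property now shows that, for every set $I$ of $s$ coordinates,

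$$|(e_t)_I|\le4F_t+4Z\sqrt{h(s)/N}.\tag{12}$$

**Large coordinates.** Put $s_0=\alpha^{-2}$ and $\tau^2=\ln(ed/s_0)/N$, so that $\nu=s_0\tau^2$. Let $I_t$ be the set of coordinates where $e_t$ exceeds $8Z\tau$ in absolute value, and let $s$ be its size.

If $s\ge s_0$, the last term of (12) is at most $4Z\tau\sqrt s\le|(e_t)_{I_t}|/2$. If $0<s<s_0$, it is at most $4Z\sqrt\nu$. In all cases,

$$|(e_t)_{I_t}|\le8F_t+4Z\sqrt\nu .$$

By (9), it follows that $\big|\sum_tt^{-1/4}(e_t)_{I_t}\big|\lesssim\alpha+Z\sqrt\nu$.

**Small coordinates.** Let $e_t'=e_t-(e_t)_{I_t}$, so that $\|e_t'\|_\infty\le8Z\tau$. Summing a geometric series in $t'$ gives

$$\Big|\sum_tt^{-1/4}e_t'\Big|^2\le2\sum_{t\le t'}(tt')^{-1/4}\|e_t'\|_1\|e_{t'}'\|_\infty\lesssim Z\tau\sum_t\frac{\|e_t\|_1}{\sqrt t}\le4Z\tau .$$

Finally, $\tau=\alpha\sqrt\nu\le\alpha^2+\nu$. Combining the two parts and taking expectations proves (8). ∎
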